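\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Single-Pass Memorization of Random Firing Sequences \\ at Full Capacity by Self-Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a recurrent network of $L$ threshold neurons that is shown a random firing sequence once and must learn it by a local rule. Murer and Loeliger proved that sequences of length $N$ of order $L/\ln L$ can be memorized perfectly, which amounts to a vanishing number of bits per synapse. We keep their network, thresholds, disturbances and notion of locality. We allow the presentation to pause $R-1$ times, and in each pause the network replays, from its own weights, what it has learned so far.

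Our main result is a bound on the probability of imperfect memorization with an exponent of order $(L/N)\,R/(1+\ln R)^6$, in place of $L/N$. It holds up to Gardner's capacity, which is at least $2L$. Thus $O(\ln L\,(\ln\ln L)^6)$ pauses remove the logarithmic loss without any second access to the data. For unbiased firing, the network stores $2$ bits per synapse asymptotically, which no choice of weights can exceed.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

In this paper, we ask how long a random firing sequence can be if a recurrent network is to reproduce it without error after seeing it only once.

Our starting point is the work of Murer and Loeliger \cite{ML}. For $L$ neurons, a sequence of length $N$, and a single pass of quasi-Hebbian learning, they bounded the probability of imperfect memorization by an expression of the form $O(LN)e^{-\Omega(L/N)}$. This allows $N$ of order $L/\ln L$. With many passes through the data they reached $N=L$, and they suggested that learning in a single pass has a price in capacity.

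The scale $L/\ln L$ is familiar from the Hopfield network with the Hebbian rule \cite{Hopfield,McEliece}. Hebbian storage of sequences goes back to Amari \cite{Amari}. Statistical physics predicts that it works up to $N\approx0.269L$, but with a positive fraction of wrong bits \cite{DCS}. Long sequences can be stored with other kinds of neurons \cite{Chaudhry}, with a pretrained sequence generator \cite{Melchior}, or with weights computed offline \cite{AL}, and very long cycles are possible if they are designed rather than random \cite{Kumar}. Recursive least-squares methods interpolate in one pass, but they maintain a matrix of past directions in addition to the weights \cite{ORFit}. The limit for a threshold neuron with unrestricted training was found by Cover \cite{Cover} and Gardner \cite{Gardner}.

We show that this limit can be reached with local learning, one weight per synapse, and a single exposure to the data. A network that has memorized the beginning of a sequence can regenerate it from the first firing vector. We therefore present the sequence in $R$ consecutive pieces, and between the pieces we let the network run on its own with plasticity switched on. The case $R=1$ is the setting of \cite{ML}.

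The main result is an error bound in which the exponent $L/N$ is multiplied by $R/(1+\ln R)^6$. With $R=(\ln L)^{1+o(1)}$, every load $N/L$ below Gardner's capacity is achieved. This gains a factor of order $\ln L$ over the single-pass result of \cite{ML}, and a factor of at least two over the multi-pass result. The price is time: the input must pause, and the network makes up to $(R+1)N/2$ steps instead of $N$. For $R=1$, we improve on \cite{ML} only by a constant factor (of more than $32$).

Training a network on its own output is an old idea, known as pseudorehearsal \cite{Robins,RobinsMcCallum,AnsRousset}, and it has been simulated as a model of sleep \cite{Gonzalez}. We know of no earlier proof that it gives error-free memorization at linear load. The difficulty is that there is no second copy of the data, so a bit that is replayed wrongly is also learned wrongly. Convergence of the learning rule is therefore not enough: every stored bit must be correct each time it is replayed. Our proof combines the distance argument for relaxation methods \cite{MS} with leave-one-out trajectories, as used for gradient descent in \cite{MWCC}.

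Sections~\ref{sec:Model} and~\ref{sec:Rule} describe the network and the learning rule. The main result is stated in Section~\ref{sec:Main} and proved in Section~\ref{sec:Proof}. Section~\ref{sec:NoReplay} gives an explicit constant for $R=1$. Section~\ref{sec:Capacity} discusses capacity and gives a converse, and Section~\ref{sec:Conclusion} offers some conclusions. Two lemmas on random matrices are proved in the Appendix.

\section{The Network Model}
\label{sec:Model}

We use the model of \cite{ML}. Fix $0<p<1$ and let $q:=p(1-p)$. The firing sequence is a matrix $\bm A=(\bm a_1,\ldots,\bm a_N)\in\{0,1\}^{L\times N}$ whose entries $a_{\ell,n}$ are independent and equal to $1$ with probability $p$. We set $\bm a_0:=\bm a_N$.

Neuron $\ell$ has a weight vector $\bm w_\ell\in\R^L$ and computes
\begin{align}
\xi_\ell(\bm y):=\begin{cases}1,&\text{if }\ip{\bm y}{\bm w_\ell}+\eta_\ell\ge\theta\\0,&\text{otherwise,}\end{cases}
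\qquad \theta:=\tfrac14Lq .
\end{align}
The disturbances satisfy $|\eta_\ell|\le\tilde\eta\theta$ for some $0<\tilde\eta<1$. They are otherwise arbitrary and may change at every step. Left to itself, the network evolves by
\begin{align}\label{eq:dyn}
\bm y[k+1]=\big(\xi_1(\bm y[k]),\ldots,\xi_L(\bm y[k])\big)^\T .
\end{align}
The memorization is \emph{perfect} if $\xi_\ell(\bm a_{n-1})=a_{\ell,n}$ for all $\ell$, all $n$, and all admissible disturbances. Started in any column of $\bm A$, the network then cycles through $\bm A$ forever.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\bm1$ for the all-ones vector, and $(x)_+:=\max\{x,0\}$.

\section{The Learning Rule}
\label{sec:Rule}

Learning starts from zero weights and takes $R$ rounds. Let
\begin{align}
n_r:=\lfloor rN/R\rfloor,\qquad I_r:=\{n_{r-1}+1,\ldots,n_r\},\qquad \lambda:=1+\ln R .
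\end{align}
Round $r$ begins by resetting the state to $\bm a_0$, and it has two parts.
\begin{enumerate}
\item \emph{Replay.} The network makes $n_{r-1}$ steps according to (\ref{eq:dyn}), with disturbances and without input.
\item \emph{Presentation.} The state is forced to $\bm a_n$ for $n\in I_r$, in increasing order.
\end{enumerate}
The environment thus supplies $\bm a_0,\bm a_1,\ldots,\bm a_N$ once, as in \cite{ML}. Apart from its weights, neuron $\ell$ retains only the single bit $a_{\ell,0}$, which it needs for the reset.

At every transition $\bm y\to\bm y'$ of a replay or a presentation, neuron $\ell$ computes
\begin{align}\label{eq:margin}
s:=2y'_\ell-1,\qquad m:=\frac{s\ip{\bm y}{\bm w_\ell}}{2\theta},\qquad
c:=\begin{cases}(3-m)_+&\text{in a presentation}\\ f(m)&\text{in a replay,}\end{cases}
\end{align}
where
\begin{align}
f(m):=\frac{\beta}{\lambda}\min\big\{1,e^{\lambda(2-m)}\big\}
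\end{align}
with a constant $0<\beta\le1/2$. It then changes its weights by
\begin{align}\label{eq:rule}
\Delta w_{\ell,i}:=\frac58\,s\,c\,\Big(y_i-\frac1L\sum_{k\ne\ell}y_k\Big),\qquad i\ne\ell .
\end{align}
The self-connection $w_{\ell,\ell}$ remains zero.

In both parts of a round, the increment is determined by the neuron's own new bit, the preceding firing vector, and the neuron's own weights. It is therefore quasi-Hebbian as defined in \cite[Section~III]{ML}. We call $m$ the \emph{margin} of the transition. If $m\ge1$, then $\xi_\ell(\bm y)=y'_\ell$ for every admissible disturbance.

\section{Single-pass Memorization with Replay -- Main Result}
\label{sec:Main}

With $U$ a standard normal random variable, let
\begin{align}\label{eq:alphastar}
\alpha^*(p):=\Big(\min_{b\in\R}\big\{p\E[(U-b)_+^2]+(1-p)\E[(U+b)_+^2]\big\}\Big)^{-1}.
\end{align}
This is Gardner's capacity for biased patterns \cite{Gardner}. The choice $b=0$ shows that $\alpha^*(p)\ge2$, and $\alpha^*(1/2)=2$ by convexity and symmetry.

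Let $\calE_{\bm A}$ be the event that, for some admissible disturbances, a replay deviates from $\bm a_1,\bm a_2,\ldots$ or the final memorization is not perfect.

\begin{thm}[\bfseries Error Bound up to Full Capacity]\label{thm:main}
Let $0<p<1$ and $0<\alpha<\alpha^*(p)$. There are positive constants $\beta$, $\varepsilon$, $C_0$, depending only on $p$ and $\alpha$, such that for all integers $L\ge2$, $2\le N\le\alpha L$, $1\le R\le N^{1/3}$ and all $0<\tilde\eta<1$, the rule of Section~\ref{sec:Rule} satisfies
\begin{align}\label{eq:main}
\Pr[\calE_{\bm A}]\le C_0LN^2R\,\exp\Big(-\frac{\varepsilon R}{(1+\ln R)^6}\cdot\frac LN\Big).
\end{align}
The same bound holds for the probability that $\|\bm w_\ell\|^2>C_0LN$ for some neuron at some time.
\end{thm}

For $R=1$ there is no replay, and the exponent has the order $L/N$ of \cite[Theorem~1]{ML}. On the other hand, the bound vanishes as $L\to\infty$ for
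\begin{align}\label{eq:choice}
N=\lfloor\alpha L\rfloor,\qquad R=\Big\lceil\frac{4\alpha}{\varepsilon}\ln L\,(\ln\ln L)^6\Big\rceil .
\end{align}
The squared norms of the weight vectors in \cite{ML} are also of order $LN$, so the disturbances are compared with weights of the same order. Moreover, $O(\ln L)$ bits per weight suffice (Section~\ref{sec:finish}).

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:Proof}

We show by induction that no round disturbs any margin by more than a replay step can repair. The induction alternates between two facts. If all previous rounds disturbed the margins only slightly, then the next round involves little plasticity in total. And a round with little total plasticity disturbs each individual margin only slightly.

Throughout, $C$ denotes constants that may change from line to line. They depend only on $p$ and $\alpha$, and in particular not on $\varepsilon$, which is chosen last.

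\subsection{Reduction to One Neuron}

We analyze the idealized process in which round $r$ consists of the transitions $\bm a_{n-1}\to\bm a_n$ for $n=1,\ldots,n_r$. Fix a neuron $\ell$. Let $\bm x_n\in\{0,1\}^{L-1}$ be $\bm a_{n-1}$ without its $\ell$-th entry, let $s_n:=2a_{\ell,n}-1$, and define
\begin{align}
\bm M:=\sqrt{\frac5{4qL}}\Big(\mathrm{Id}_{L-1}-\frac1L\bm1\bm1^\T\Big)^{1/2},\qquad \bm z_n:=s_n\bm M\bm x_n .
\end{align}
The matrix $\bm M$ has the eigenvalue $\sqrt{5/(4qL)}$ on $\bm1^\perp$ and the eigenvalue $\sqrt{5/(4q)}/L$ on $\bm1$. The signs come from row $\ell$ of $\bm A$ and the $\bm x_n$ from the other rows, so $\bm z_1,\ldots,\bm z_N$ are i.i.d. Let $\bm Z$ be the matrix with these columns, and let $\bm Z_I$ consist of the columns in $I$.

Write the weights other than $w_{\ell,\ell}$ as $2\theta\bm M\bm v$. The margin of transition $n$ is then $\ip{\bm v}{\bm z_n}$. Number the steps of all rounds by $t=1,2,\ldots$, and let $j_t$ be the index of the transition visited in step $t$. There are at most $RN$ steps, and (\ref{eq:rule}) becomes
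\begin{align}\label{eq:run}
\bm v_t=\bm v_{t-1}+c_t\bm z_{j_t},\qquad \bm v_0=\bm0,
\end{align}
where $c_t$ is obtained from $m_t:=\ip{\bm v_{t-1}}{\bm z_{j_t}}$ by (\ref{eq:margin}). Our goal is to prove that
\begin{align}\label{eq:goal}
\ip{\bm v_t}{\bm z_n}\ge3/2\quad\text{for every $n$ and every $t$ from the presentation of $n$ on.}
\end{align}
If (\ref{eq:goal}) holds for all neurons, then by induction on $t$ the actual process coincides with the idealized one, whatever the disturbances, and $\calE_{\bm A}$ does not occur.

\subsection{Preliminary Bounds}

The next two lemmas are proved in the Appendix.

\begin{lem}\label{lem:conc}
Let $I\subseteq\{1,\ldots,N\}$ and $\sigma\ge0$. Let $\bm H$ be a matrix with $L-1$ columns that is a function of $(\bm z_j)_{j\notin I}$. With probability at least $1-e^{-\sigma}$,
\begin{align}\label{eq:conc}
\|\bm H\bm Z_I\|^2\le\frac CL\Big(\|\bm H\|_F^2+(|I|+\sigma)\|\bm H\|^2\Big).
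\end{align}
\end{lem}

\begin{lem}\label{lem:geo}
There are $\gamma,\varepsilon_0>0$, depending only on $p$ and $\alpha$, such that with probability at least $1-Ce^{-\varepsilon_0L}$,
\begin{align}\label{eq:geo}
1\le\|\bm z_n\|^2\le\tfrac32\ \text{ for all }n,\qquad \|\bm Z\|\le C,\qquad
\|\bm Z\bm c\|\ge\gamma\|\bm c\|\ \text{ for all }\bm c\in[0,\infty)^N .
\end{align}
\end{lem}

Let $0<\varepsilon\le\min\{1,\varepsilon_0\}$, and put
\begin{align}
B:=\frac NR,\qquad \tau:=\frac{\varepsilon L}{B\lambda^6},\qquad h:=\sqrt{1+\frac{\tau N}L}.
\end{align}
Thus $\tau$ is the exponent in (\ref{eq:main}). We may assume $\tau\ge1$, since otherwise (\ref{eq:main}) is trivial. We have $|I_r|\le2B$ and $B\ge R^2$, and therefore
\begin{align}\label{eq:par}
h^2\le2R\le2\sqrt B,\qquad \frac\tau L\le\frac1B,\qquad \frac{B+\tau}L\le\frac CR,\qquad \frac{h^2B}L\le\frac{C\varepsilon}{\lambda^6}.
\end{align}

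We will use (\ref{eq:conc}) with $\sigma=\tau$ for at most $CN^2R$ pairs $(\bm H,I)$, each of which is defined for every realization of $\bm Z$. From now on, we assume that (\ref{eq:geo}) and all these instances of (\ref{eq:conc}) hold. Since $\tau\le\varepsilon_0L$, this excludes an event of probability at most
\begin{align}\label{eq:bad}
CN^2Re^{-\tau}.
\end{align}

Let $\bm\Gamma:=\bm Z^\T\bm Z$, and let $\bm T$ be its strictly lower triangular part. By (\ref{eq:conc}) with $\bm H=\bm z_j^\T$ and $I=\{n\}$,
\begin{align}\label{eq:mu}
\mu:=\max_{j\ne n}|\Gamma_{j,n}|\le C\sqrt{\tau/L},\qquad\text{hence}\qquad \lambda^2h^2\mu\le C\sqrt\varepsilon/\lambda .
\end{align}
Next, split $\bm T$ into the blocks $\bm Z_J^\T\bm Z_I$, where $I$ and $J$ are the first and second half of a dyadic interval, intersected with $\{1,\ldots,N\}$. By (\ref{eq:conc}), a block with halves of length $2^k$ has norm at most $C\sqrt{(2^k+\tau)/L}$. Blocks with the same $k$ have disjoint rows and disjoint columns. Summing over $k$ gives
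\begin{align}\label{eq:tri}
\|\bm T\|\le C\sqrt{N/L}+C\ln(2N)\sqrt{\tau/L}.
\end{align}
As $\tau/L\le1/B\le N^{-2/3}$, we get $\|\bm T\|\le C$. We can therefore fix a constant $\beta\le1/2$ such that $\beta\|\bm\Gamma-\bm T\|^2\le\gamma^2$.

Every step satisfies
\begin{align}\label{eq:step}
2c_t(m_t+c_t)\le8c_t+1/R .
\end{align}
Indeed, in a presentation the left-hand side equals $6c_t$. In a replay, $c_t\le1/2$, so $2c_t(m_t+c_t-4)\le2c_t(m_t-3)$. This is positive only if $m_t>3$, and then it is at most $e^{-\lambda}(m_t-3)e^{-(m_t-3)}\le1/R$.

Let $\bm\zeta$ be the point of least norm in the convex hull of the $\bm z_n$. By (\ref{eq:geo}), $\ip{\bm\zeta}{\bm z_n}\ge\|\bm\zeta\|^2\ge\gamma^2/N$ for all $n$. Thus $\bm v^*:=5\bm\zeta/\|\bm\zeta\|^2$ has all margins at least $5$, and $\|\bm v^*\|^2\le CN$. By (\ref{eq:step}),
\begin{align}
\|\bm v_t-\bm v^*\|^2-\|\bm v_{t-1}-\bm v^*\|^2\le2c_t(m_t+c_t)-10c_t\le-2c_t+1/R .
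\end{align}
Summation yields
\begin{align}\label{eq:total}
\max_t\|\bm v_t\|^2\le CN,\qquad \sum_tc_t\le CN .
\end{align}
The same argument applies if some of the steps are skipped.

\subsection{Calm Rounds}

We call a round \emph{calm} if, for every $n$ and every set of consecutive steps within the round,
\begin{align}\label{eq:calm}
\Big|\sum_{t:\,j_t\ne n}c_t\ip{\bm z_{j_t}}{\bm z_n}\Big|\le\frac\beta{2\lambda},
\end{align}
where the sum is over that set of steps.

\begin{lem}\label{lem:floor}
If rounds $1,\ldots,r$ are calm, then the margin of every $n\le n_r$ is at least $2-\beta/\lambda$ from its presentation until the end of round $r$.
\end{lem}

\begin{proof}
The presentation leaves a margin of at least $3$. Suppose that some visit to $n$ leaves a margin of at least $2$. The next visit occurs in the following round, so by (\ref{eq:calm}) the margin stays at least $2-\beta/\lambda$ until then. If it is below $2$ at that visit, it increases by $\|\bm z_n\|^2\beta/\lambda\ge\beta/\lambda$. Otherwise it does not decrease. In both cases, that visit again leaves a margin of at least $2$.
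\end{proof}

\subsection{The Plasticity of One Round}

By (\ref{eq:total}), the sum of the $c_t$ over an average round is $O(B)$. We need a similar bound for every round. Let
\begin{align}\label{eq:F}
F(m):=\int_m^\infty f(u)\,du=\Big(\frac1\lambda+(2-m)_+\Big)f(m),\qquad
\calL_r(\bm v):=\sum_{j\le n_r}F(\ip{\bm v}{\bm z_j}).
\end{align}
The function $f$ is nonincreasing and $\beta$-Lipschitz, and
\begin{align}\label{eq:fprop}
f\le1/\lambda,\qquad f\le\lambda F,\qquad f(m+\nu)\le e^{\lambda|\nu|}f(m).
\end{align}
Let $\bm u_r$ be the value of $\bm v$ at the end of round $r$, and $\bar{\bm u}_r$ its value at the end of the replay of round $r$. Put $P_r:=\calL_r(\bm u_r)$, with $\bm u_0=\bm0$ and $P_0=0$. Let $\bm c_r$ and $\tilde{\bm c}_r$ collect the coefficients of the replay and of the presentation of round $r$, respectively. Both are indexed by the visited transition and padded with zeros to length $N$.

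\begin{lem}\label{lem:round}
For every $r$,
\begin{align}
&\calL_{r-1}(\bar{\bm u}_r)\le P_{r-1}-\tfrac12\gamma^2\|\bm c_r\|^2,\label{eq:descent}\\
&\|\bm c_r\|^2\le CP_{r-1},\qquad \|\bm c_r\|_1\le C\lambda P_{r-1},\qquad \|\tilde{\bm c}_r\|^2\le CB .\label{eq:round}
\end{align}
\end{lem}

\begin{proof}
We omit the subscript $r$ on $\bm c$ and $\tilde{\bm c}$. For $j\le n_{r-1}$, let $m_j^0:=\ip{\bm u_{r-1}}{\bm z_j}$. The margin of $j$ is $m_j^1=m_j^0+(\bm T\bm c)_j$ just before its visit, and $m_j^2=m_j^0+(\bm\Gamma\bm c)_j$ at the end of the replay. Since $F$ is convex and $F'$ is $\beta$-Lipschitz, expansion around $m_j^1$ gives
\begin{align}
F(m_j^2)-F(m_j^0)\le-f(m_j^1)(m_j^2-m_j^0)+\tfrac12\beta(m_j^2-m_j^1)^2 .
\end{align}
Here $f(m_j^1)$ is the $j$-th entry of $\bm c$. The sum over $j$ is therefore at most $-\|\bm Z\bm c\|^2+\frac12\beta\|(\bm\Gamma-\bm T)\bm c\|^2$. By (\ref{eq:geo}) and the choice of $\beta$, this proves (\ref{eq:descent}), and with it the first bound in (\ref{eq:round}).

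Distinguishing whether or not $|(\bm T\bm c)_j|\le1/\lambda$, we obtain from (\ref{eq:fprop})
\begin{align}
f(m_j^1)\le e\lambda F(m_j^0)+\lambda(\bm T\bm c)_j^2 .
\end{align}
Summing over $j$ gives the second bound.

In a presentation, $c_t^2=c_t(3-m_t)$. Hence
\begin{align}
\|\tilde{\bm c}\|^2=\ip{\tilde{\bm c}}{3\cdot\bm1-\bm Z^\T\bar{\bm u}_r}-\ip{\tilde{\bm c}}{\bm T\tilde{\bm c}} .
\end{align}
Since $2\ip{\tilde{\bm c}}{\bm T\tilde{\bm c}}\ge\|\bm Z\tilde{\bm c}\|^2-\frac32\|\tilde{\bm c}\|^2$, it follows that $\frac14\|\tilde{\bm c}\|\le3\sqrt{2B}+\|\bar{\bm u}_r^\T\bm Z_{I_r}\|$. The vector $\bar{\bm u}_r$ depends only on the $\bm z_j$ with $j\le n_{r-1}$. By (\ref{eq:conc}), (\ref{eq:par}) and (\ref{eq:total}), $\|\bar{\bm u}_r^\T\bm Z_{I_r}\|^2\le CN/R=CB$.
\end{proof}

\begin{lem}\label{lem:pot}
There is a constant $C_1$ such that, for every $r$, if rounds $1,\ldots,r$ are calm, then $P_r\le C_1\lambda B$.
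\end{lem}

\begin{proof}
Consider a round $k\le r$. For $j\le n_{k-1}$, let $\bar m_j:=\ip{\bar{\bm u}_k}{\bm z_j}$. The presentation changes this margin by $\nu_j:=\ip{\bm z_j}{\bm Z\tilde{\bm c}_k}$, and $|\nu_j|\le1/\lambda$ by (\ref{eq:calm}). Taylor's formula and (\ref{eq:fprop}) give
\begin{align}\label{eq:taylor}
\calL_{k-1}(\bm u_k)\le\calL_{k-1}(\bar{\bm u}_k)-\sum_jf(\bar m_j)\nu_j+2\lambda\sum_jf(\bar m_j)\nu_j^2 .
\end{align}
We bound both sums by (\ref{eq:conc}) with $I=I_k$.

For the first sum, take $\bm H=\sum_jf(\bar m_j)\bm z_j^\T$. The number $f(\bar m_j)$ differs from the $j$-th entry of $\bm c_k$ by at most $\beta|((\bm\Gamma-\bm T)\bm c_k)_j|$, so $\|\bm H\|\le C\|\bm c_k\|$. Therefore
\begin{align}
\Big|\sum_jf(\bar m_j)\nu_j\Big|\le C\|\bm c_k\|\sqrt{B/R}\le\tfrac12\gamma^2\|\bm c_k\|^2+CB/R .
\end{align}
For the second sum, let $\bm H$ have the rows $\sqrt{f(\bar m_j)}\,\bm z_j^\T$. By (\ref{eq:fprop}) and (\ref{eq:descent}), $\|\bm H\|_F^2\le C\lambda P_{k-1}$ and $\|\bm H\|^2\le C/\lambda$. Therefore
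\begin{align}
2\lambda\sum_jf(\bar m_j)\nu_j^2\le\frac{CB}L\big(\lambda^2P_{k-1}+B+\tau\big)\le\frac CR\big(\lambda^2P_{k-1}+B\big).
\end{align}
Each $j\in I_k$ ends the round with a margin of at least $3-1/\lambda$, so it contributes at most $e^{1-\lambda}=1/R$ to $P_k$. Combining these bounds with (\ref{eq:descent}) and (\ref{eq:taylor}), we get
\begin{align}\label{eq:rec}
P_k\le P_{k-1}+\frac CR\big(\lambda^2P_{k-1}+B\big).
\end{align}

By Lemma~\ref{lem:floor} and (\ref{eq:F}), $F\le2f/\lambda$ at all margins that enter $P_{k-1}$. These margins change by at most $1/\lambda$ before their visits in round $k$. Hence $P_{k-1}\le(2e/\lambda)\|\bm c_k\|_1$, and (\ref{eq:total}) gives $\sum_{k\le r}P_{k-1}\le CN/\lambda$. Summing (\ref{eq:rec}) over $k\le r$ now yields $P_r\le C\lambda N/R+CB$.
\end{proof}

\subsection{Leaving One Transition Out}

\begin{lem}\label{lem:loo}
If $\varepsilon$ is a sufficiently small constant and $P_{r-1}\le C_1\lambda B$, then round $r$ is calm.
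\end{lem}

\begin{proof}
Fix $n$. Let $\bm v'_t$, $m'_t$, $c'_t$ belong to the process (\ref{eq:run}) in which all visits to $n$ are skipped. This process is a function of $(\bm z_j)_{j\ne n}$, and it satisfies (\ref{eq:total}). By (\ref{eq:conc}) with $I=\{n\}$,
\begin{align}\label{eq:cavity}
|\ip{\bm v'_t}{\bm z_n}|\le Ch\qquad\text{for all }t.
\end{align}
Put $\bm\Delta_t:=\bm v_t-\bm v'_t$. For the steps with $j_t\ne n$, put
\begin{align}
g_t:=\ip{\bm z_{j_t}}{\bm z_n},\qquad d_t:=|c_t-c'_t|\,|m_t-m'_t|,\qquad
\omega_t:=\begin{cases}1&\text{in a presentation}\\ \lambda c'_t&\text{in a replay.}\end{cases}
\end{align}
We write $\sum^{(k)}$ for a sum over these steps in round $k$. Finally, let
\begin{align}
D:=\sum_{t:\,j_t\ne n}d_t,\qquad S:=\sum_{t:\,j_t=n}c_t,\qquad Q_k:=\sum\nolimits^{(k)}\omega_tg_t^2 ,
\end{align}
where $D$ and $S$ extend over all $R$ rounds.

\emph{Step 1: the reaction of the other transitions.}
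In both parts of a round, $c$ is a nonincreasing $1$-Lipschitz function of $m$, so $(c_t-c'_t)^2\le d_t$. In a replay, $|f'|\le\lambda f$ also gives $|c_t-c'_t|\le\lambda\max\{c_t,c'_t\}|m_t-m'_t|$, and hence $(c_t-c'_t)^2\le\lambda(c'_t+|c_t-c'_t|)d_t$. In both cases,
\begin{align}\label{eq:diff}
|c_t-c'_t|\le\sqrt{\omega_td_t}+\lambda d_t .
\end{align}
Apply (\ref{eq:conc}) with $I=\{n\}$ to the matrix whose rows are $\sqrt{\omega_t}\,\bm z_{j_t}^\T$ for the steps in $\sum^{(k)}$. Its norm is at most $\|\bm Z\|$, because $\omega_t\le1$ and no index is visited twice in a round. We obtain
\begin{align}\label{eq:Q}
Q_k\le\frac CL\Big(\sum\nolimits^{(k)}\omega_t+\tau\Big),\qquad \sum_kQ_k\le\frac CL(\lambda N+R\tau)\le C\lambda .
\end{align}
By (\ref{eq:diff}) and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:Omega}
\Omega:=\sum_{t:\,j_t\ne n}|c_t-c'_t|\,|g_t|\le C\sqrt{\lambda D}+\lambda\mu D .
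\end{align}

\emph{Step 2: a bound on $D$.}
If $j_t\ne n$, then
\begin{align}\label{eq:nonexp}
\|\bm\Delta_t\|^2-\|\bm\Delta_{t-1}\|^2=-2d_t+(c_t-c'_t)^2\|\bm z_{j_t}\|^2\le-\tfrac12d_t .
\end{align}
If $j_t=n$, the same difference is at most $Chc_t+1/R$ by (\ref{eq:step}) and (\ref{eq:cavity}). Summing over all steps gives
\begin{align}\label{eq:DS}
D\le C(hS+1).
\end{align}
The visits to $n$ with $m_t>3$ have $c_t\le1/R$, so together they contribute at most $1$ to $S$. Let $t$ be the last visit to $n$ with $m_t\le3$, if there is one. By (\ref{eq:cavity}),
\begin{align}
\sum_{t'<t:\,j_{t'}=n}c_{t'}-\Omega\le\ip{\bm\Delta_{t-1}}{\bm z_n}\le3+Ch .
\end{align}
Moreover, $c_t\le Ch$. This is clear for a replay step, and for the presentation of $n$ it follows from (\ref{eq:cavity}), since the two processes agree until then. Thus $S\le Ch+\Omega$. With (\ref{eq:Omega}) and (\ref{eq:DS}),
\begin{align}
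D\le Ch^2+Ch\sqrt{\lambda D}+Ch\lambda\mu D .
\end{align}
For small $\varepsilon$, the last term is at most $D/2$ by (\ref{eq:mu}). It follows that
\begin{align}\label{eq:D}
D\le C\lambda h^2\le C\lambda B .
\end{align}

\emph{Step 3: round $r$.}
In a replay step, (\ref{eq:diff}) implies $c'_t\le2c_t+3\lambda d_t$. The hypothesis on $P_{r-1}$, together with (\ref{eq:round}) and (\ref{eq:D}), gives
\begin{align}
\sum\nolimits^{(r)}\omega_t&\le2B+2\lambda\|\bm c_r\|_1+3\lambda^2D\le C\lambda^3B,\label{eq:om}\\
\sum\nolimits^{(r)}(c'_t)^2&\le2\|\bm c_r\|^2+2\|\tilde{\bm c}_r\|^2+2D\le C\lambda B .\label{eq:csq}
\end{align}
Let round $r$ begin after step $t_0$, and let $t_1$ be one of its steps. By (\ref{eq:diff}),
\begin{align}
\Big|\sum_{t_0<t\le t_1,\ j_t\ne n}c_tg_t\Big|\le|\ip{\bm v'_{t_1}-\bm v'_{t_0}}{\bm z_n}|+\sqrt{Q_rD}+\lambda\mu D .
\end{align}
Each of the three terms is at most $C\sqrt\varepsilon/\lambda$:
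\begin{itemize}
\item By (\ref{eq:csq}), $\|\bm v'_{t_1}-\bm v'_{t_0}\|^2\le C\lambda B$. By (\ref{eq:conc}), the first term is at most $C\sqrt{\tau\lambda B/L}=C\sqrt\varepsilon\,\lambda^{-5/2}$.
\item By (\ref{eq:Q}), (\ref{eq:D}), (\ref{eq:om}) and (\ref{eq:par}), $Q_rD\le C(\lambda^3B+\tau)\lambda h^2/L\le C\varepsilon/\lambda^2$.
\item By (\ref{eq:D}) and (\ref{eq:mu}), $\lambda\mu D\le C\lambda^2h^2\mu\le C\sqrt\varepsilon/\lambda$.
\end{itemize}
For small $\varepsilon$, their sum is at most $\beta/(4\lambda)$. Every set of consecutive steps in the round is a difference of two initial segments, and (\ref{eq:calm}) follows.
\end{proof}

\subsection{Completion of the Proof}
\label{sec:finish}

Since $P_0=0$, Lemmas~\ref{lem:loo} and~\ref{lem:pot}, applied alternately, show that all rounds are calm. Lemma~\ref{lem:floor} then gives (\ref{eq:goal}). By (\ref{eq:total}), $\|\bm w_\ell\|^2\le4\theta^2\|\bm M\|^2\|\bm v_t\|^2\le CLN$ at all times.

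We used (\ref{eq:conc}) $O(N^2)$ times for (\ref{eq:mu}) and (\ref{eq:tri}), three times per round in Lemmas~\ref{lem:round} and~\ref{lem:pot}, and $O(RN)$ times for each $n$ in Lemma~\ref{lem:loo}. This justifies (\ref{eq:bad}), and the union bound over the $L$ neurons gives (\ref{eq:main}). \hfill$\blacksquare$

\medskip
The calculation in (\ref{eq:nonexp}) shows that each step is a nonexpansive map of $\bm v$, so rounding errors at most add up. Rounding all weights to multiples of $L^{-2}$ moves $\bm v$ by $O(L^{-3/2})$. Doing so after each of the $O(L^{4/3})$ steps changes every margin by $o(1)$, for which (\ref{eq:goal}) leaves room. For large $L$, the theorem thus remains valid with weights of $O(\ln L)$ bits.

\section{Memorization without Replay}
\label{sec:NoReplay}

The constants in Theorem~\ref{thm:main} are not explicit. For a direct comparison with \cite{ML}, we work out the case $R=1$.

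\begin{prop}\label{prop:one}
If $R=1$ and $N\le qL/(2\ln L)$, then $\Pr[\calE_{\bm A}]\to0$ as $L\to\infty$.
\end{prop}

The corresponding condition in \cite{ML} is $N\le(1-\tilde\eta)^2q^2L/(16\ln L)$, which is smaller by the factor $8/((1-\tilde\eta)^2q)>32$.

\begin{proof}
Use (\ref{eq:tri}) with $\tau=4\ln L$, and apply Hoeffding's inequality to (\ref{eq:norm}) below. With probability $1-o(1)$, we have $\|\bm T\|=o(1)$ and $\|\bm z_n\|^2=5/4+o(1)$, uniformly over all $n$ and all neurons. Then $\|\bm Z\|^2\le5/4+o(1)$.

Fix a neuron and an index $n$. Let $\bm c$ and $\bm c'$ be the coefficient vectors with and without step $n$. We have $c_j=(3-(\bm T\bm c)_j)_+$, and the same for $\bm c'$ except that $c'_n=0$. Hence $\|\bm c'\|\le(3+o(1))\sqrt N$ and $\|\bm c-\bm c'\|\le2c_n$. Put $m:=\sum_{j<n}c'_j\Gamma_{j,n}$, so that $c_n=(3-m)_+$. For large $L$, the final margin of $n$ is at least
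\begin{align}
m+\big(\|\bm z_n\|^2-2\|\bm T\|\big)c_n+\sum_{j>n}c'_j\Gamma_{j,n}\ \ge\ m+1.24\,(3-m)+\sum_{j>n}c'_j\Gamma_{j,n}\ =\ 3.72+\ip{\bm u}{\bm z_n},
\end{align}
where $\bm u:=\sum_{j>n}c'_j\bm z_j-0.24\sum_{j<n}c'_j\bm z_j$. This vector is independent of $(s_n,\bm x_n)$, and $\|\bm u\|^2\le(45/4+o(1))N$ on the event above. For any fixed $\bm u$ with this norm bound,
\begin{align}
\ip{\bm u}{\bm z_n}=s_n\ip{\bm M\bm u}{\bm x_n-p\bm1}+o(1),\qquad \|\bm M\bm u\|^2\le\Big(\frac{225}{16}+o(1)\Big)\frac N{qL}.
\end{align}
By Hoeffding's inequality, the first term on the right is below $-2.7$ with probability at most $\exp(-2\cdot2.7^2/\|\bm M\bm u\|^2)\le e^{-1.03qL/N}\le L^{-2.06}$. By the union bound, all $LN$ final margins are at least $1$ with probability $1-o(1)$.
\end{proof}

\section{Memorization Capacity}
\label{sec:Capacity}

\subsection{Capacity per Neuron and per Synapse}

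As in \cite{ML}, we count a reliably memorized random sequence as $H_{\mathrm b}(p)LN$ bits, where $H_{\mathrm b}$ is the binary entropy function. By (\ref{eq:choice}), a single pass with replay stores $\alpha H_{\mathrm b}(p)L$ bits per neuron asymptotically, for every $\alpha<\alpha^*(p)$. Each neuron has $L-1$ synapses, so the asymptotic capacity is at least
\begin{align}\label{eq:cap}
\alpha^*(p)H_{\mathrm b}(p)\ge2H_{\mathrm b}(p)\quad\text{bits per synapse.}
\end{align}
The lower bounds in \cite{ML} are of order $1/\ln L$ bits per synapse for a single pass, and $H_{\mathrm b}(p)$ bits per synapse for multiple passes.

\subsection{Comparison with Unrestricted Learning}

For $p=1/2$, the value (\ref{eq:cap}) cannot be improved. This is Cover's bound, with a small modification to allow for self-connections. (For other $p$, we attain Gardner's value but do not prove a converse.)

\begin{prop}
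Let $p=1/2$, $\alpha>2$ and $N\ge\alpha L$. The probability that there exist weights and thresholds that memorize $\bm A$ perfectly tends to zero as $L\to\infty$.
\end{prop}

\begin{proof}
Perfect memorization requires that the points $\bm a_{n-1}$ with the labels $a_{1,n}$ can be separated by an affine hyperplane. Condition on the $N$ pairs $(a_{1,n-1},a_{1,n})$. The remaining coordinates are i.i.d., so the conditional probability $\pi(\bm k)$ of separability depends only on the vector $\bm k$ that counts the pairs of each of the four kinds.

Suppose for the moment that the pairs were i.i.d.\ uniform on $\{0,1\}^2$. The labels would then be independent of the points. Any $N$ points in $\R^L$ have at most $2\sum_{i=0}^L\binom{N-1}i$ separable labelings \cite{Cover}, so separability would have probability $e^{-\Omega(N)}$. In this model, every $\bm k$ with all entries within $N^{2/3}$ of $N/4$ has probability $e^{-o(N)}$. Hence $\pi(\bm k)\to0$ uniformly over such $\bm k$. By Chebyshev's inequality, the actual counts are of this form with probability $1-o(1)$.
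\end{proof}

\section{Conclusion}
\label{sec:Conclusion}

A single exposure to the data and a local learning rule do not by themselves limit the capacity of a recurrent network for random sequences. With $O(\ln L\,(\ln\ln L)^6)$ pauses for replay, the network memorizes perfectly at every load below Gardner's capacity, and at no time does it lose a transition that it has learned. For unbiased firing, this capacity is optimal. We have not determined the smallest number of pauses that suffices.

\begin{thebibliography}{99}

\bibitem{ML} P.~Murer and H.-A.~Loeliger, ``Online memorization of random firing sequences by a recurrent neural network,'' arXiv:2001.02920, 2020.

\bibitem{Hopfield} J.J.~Hopfield, ``Neural networks and physical systems with emergent collective computational abilities,'' \emph{Proc.\ Nat.\ Acad.\ Sci.\ USA,} vol.~79, 1982.

\bibitem{McEliece} R.J.~McEliece, E.C.~Posner, E.R.~Rodemich, and S.S.~Venkatesh, ``The capacity of the Hopfield associative memory,'' \emph{IEEE Trans.\ Inform.\ Theory,} vol.~33, 1987.

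\bibitem{Amari} S.~Amari, ``Learning patterns and pattern sequences by self-organizing nets of threshold elements,'' \emph{IEEE Trans.\ Computers,} vol.~C-21, 1972.

\bibitem{DCS} A.~D\"uring, A.C.C.~Coolen, and D.~Sherrington, ``Phase diagram and storage capacity of sequence-storing neural networks,'' \emph{Adv.\ Neural Inf.\ Proc.\ Systems,} 1998.

\bibitem{Chaudhry} H.T.~Chaudhry, J.A.~Zavatone-Veth, D.~Krotov, and C.~Pehlevan, ``Long sequence Hopfield memory,'' \emph{Adv.\ Neural Inf.\ Proc.\ Systems,} 2023.

\bibitem{Melchior} J.~Melchior, M.~Bayati, A.~Azizi, S.~Cheng, and L.~Wiskott, ``A hippocampus model for online one-shot storage of pattern sequences,'' arXiv:1905.12937, 2019.

\bibitem{AL} H.~Aguettaz and H.-A.~Loeliger, ``Continuous-time neural networks can stably memorize random spike trains,'' arXiv:2408.01166, 2024.

\bibitem{Kumar} A.~Kumar, A.~Khina, F.~Mallmann-Trenn, and E.~Natale, ``Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks,'' arXiv:2605.24611, 2026.

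\bibitem{ORFit} Y.~Min, N.~Cho, and N.~Azizan, ``ORFit: one-pass learning via bridging orthogonal gradient descent and recursive least-squares,'' arXiv:2207.13853.

\bibitem{Cover} T.M.~Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans.\ Electronic Computers,} vol.~EC-14, 1965.

\bibitem{Gardner} E.~Gardner, ``The space of interactions in neural network models,'' \emph{J.\ Phys.\ A,} vol.~21, 1988.

\bibitem{Robins} A.~Robins, ``Catastrophic forgetting, rehearsal and pseudorehearsal,'' \emph{Connection Science,} vol.~7, 1995.

\bibitem{RobinsMcCallum} A.~Robins and S.~McCallum, ``Catastrophic forgetting and the pseudorehearsal solution in Hopfield-type networks,'' \emph{Connection Science,} vol.~10, 1998.

\bibitem{AnsRousset} B.~Ans and S.~Rousset, ``Neural networks with a self-refreshing memory: knowledge transfer in sequential learning tasks without catastrophic forgetting,'' \emph{Connection Science,} vol.~12, 2000.

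\bibitem{Gonzalez} O.C.~Gonz\'alez, Y.~Sokolov, G.P.~Krishnan, J.E.~Delanois, and M.~Bazhenov, ``Can sleep protect memories from catastrophic forgetting?'' \emph{eLife,} vol.~9, e51005, 2020.

\bibitem{MS} T.S.~Motzkin and I.J.~Schoenberg, ``The relaxation method for linear inequalities,'' \emph{Canad.\ J.\ Math.,} vol.~6, 1954.

\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen, ``Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution,'' \emph{Found.\ Comput.\ Math.,} vol.~20, 2020.

\bibitem{HKZ} D.~Hsu, S.M.~Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron.\ Commun.\ Probab.,} vol.~17, 2012.

\bibitem{Stojnic} M.~Stojnic, ``Another look at the Gardner problem,'' arXiv:1306.3979, 2013.

\bibitem{MRSS} A.~Montanari, F.~Ruan, B.~Saeed, and Y.~Sohn, ``Universality of max-margin classifiers,'' arXiv:2310.00176, 2023.

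\bibitem{RV} M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv.\ Math.,} vol.~218, 2008.

\bibitem{Gordon} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis,} Lecture Notes in Math., vol.~1317, 1988.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:conc}}

We use the following consequence of the main theorem of \cite{HKZ}. If $\E[e^{\ip{\bm u}{\bm\zeta}}]\le e^{\|\bm u\|^2/8}$ for all $\bm u$, then for every fixed matrix $\bm K$ and every $x>0$,
\begin{align}\label{eq:HKZ}
\Pr\big[\|\bm K\bm\zeta\|^2>\|\bm K\|_F^2+x\|\bm K\|^2\big]\le e^{-x}.
\end{align}
Condition on $\bm H$ and on all signs. For a unit vector $\bm b\in\R^I$,
\begin{align}
\bm Z_I\bm b=\bm M\bm\zeta+p\Big(\sum_{n\in I}b_ns_n\Big)\bm M\bm1,\qquad \bm\zeta:=\sum_{n\in I}b_ns_n(\bm x_n-p\bm1).
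\end{align}
The second summand has squared norm at most $C|I|/L$. By Hoeffding's lemma, $\bm\zeta$ satisfies the hypothesis of (\ref{eq:HKZ}). Apply (\ref{eq:HKZ}) with $\bm K=\bm H\bm M$ and $x=\sigma+|I|\ln5$ to every $\bm b$ in a $\frac12$-net of the unit sphere with at most $5^{|I|}$ points. The norm $\|\bm H\bm Z_I\|$ is at most twice the maximum of $\|\bm H\bm Z_I\bm b\|$ over the net, and $\|\bm M\|^2\le C/L$. This proves (\ref{eq:conc}). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:geo}}

The lemma is a quantitative form of the fact that suitable weights exist below Gardner's capacity. We give a proof because we need binary inputs and an exponentially small exceptional probability. The methods are known: Gaussian comparison as in \cite{Stojnic}, Lindeberg's replacement method (cf.\ \cite{MRSS}), and the separate treatment of nearly sparse vectors \cite{RV}.

By appending independent columns, we may assume $N=\lfloor\alpha L\rfloor$, and we may assume that $L$ is large. Let $d:=L-1$. We say that a statement holds \emph{typically} if it fails with probability $e^{-\Omega(L)}$. With $k_n:=\ip{\bm x_n}{\bm1}$,
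\begin{align}\label{eq:norm}
\|\bm z_n\|^2=\frac5{4q}\cdot\frac{k_n}L\Big(1-\frac{k_n}L\Big),
\end{align}
so the first claim in (\ref{eq:geo}) follows from Hoeffding's inequality. The second is Lemma~\ref{lem:conc} with $\bm H=\mathrm{Id}$ and $\sigma=L$. We prove the third in three steps.

\emph{Step 1: nearly sparse vectors.}
Let $\delta_1>0$ be small. Apply Lemma~\ref{lem:conc} with $\bm H=\bm Z_J^\T$ and $\sigma=\sqrt{\delta_1}L$ to all disjoint sets $I,J$ of size at most $\delta_1L$. There are at most $e^{\sigma/2}$ such pairs, so typically $\|\bm Z_J^\T\bm Z_I\|\le C\delta_1^{1/4}$ for all of them. Let $\bm c$ have at most $\delta_1L$ nonzero entries. The sum $\sum_{i\ne j}c_ic_j\Gamma_{i,j}$ is four times the average of $\sum_{i\in I,j\in J}c_ic_j\Gamma_{i,j}$ over all splittings of the support into $I$ and $J$. For small $\delta_1$, it follows that $\|\bm Z\bm c\|\ge\|\bm c\|/2$.

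Now let $\|\bm c\|=1$ and $\|\bm c\|_1\le\kappa_1\sqrt L$. After removal of the $\lfloor\delta_1L\rfloor$ largest entries, the rest of $\bm c$ has norm at most $\kappa_1/\sqrt{\delta_1}$. Since $\|\bm Z\|\le C$, we can fix $\kappa_1>0$ such that $\|\bm Z\bm c\|\ge1/4$ for all such $\bm c$.

\emph{Step 2: an approximate solution.}
We claim that there is a constant $C_2$ such that, for every fixed $\delta>0$, there typically exists $\bm v$ with
\begin{align}\label{eq:approx}
\|\bm v\|\le C_2\sqrt L,\qquad \sum_n(1-\ip{\bm v}{\bm z_n})_+\le\delta L .
\end{align}
Let $b$ attain the minimum in (\ref{eq:alphastar}), and put $b_n:=\kappa-s_nb$ and $\bm b:=(b_1,\ldots,b_N)^\T$. Since $\alpha<\alpha^*(p)$, there are constants $\kappa>0$ and $\rho<1$ such that the signs typically satisfy $\sum_n\E[(U+b_n)_+^2]\le\rho^2d$. We condition on such signs.

Let $\bm G\in\R^{N\times d}$, $\bm g\in\R^N$ and $\bm g'\in\R^d$ have independent standard normal entries. Gordon's inequality \cite{Gordon} states that
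\begin{align}
\E\Big[\min_{\bm u}\max_{\bm y}\big(\bm u^\T\bm G\bm y+\psi(\bm u)\big)\Big]\ge
\E\Big[\min_{\bm u}\max_{\bm y}\big(\ip{\bm g}{\bm u}+\ip{\bm g'}{\bm y}+\psi(\bm u)\big)\Big]
\end{align}
if $\bm u$ and $\bm y$ range over compact sets of unit vectors and $\psi$ is continuous. Let $\bm u$ range over the nonnegative unit vectors and $\bm y$ over all unit vectors, and take $\psi(\bm u)=-\ip{\bm u}{\bm b}$. Then
\begin{align}
\E\Big[\min_{\bm u}\big(\|\bm G^\T\bm u\|-\ip{\bm u}{\bm b}\big)\Big]\ge\E\|\bm g'\|-\E\|(\bm b-\bm g)_+\|\ge\sqrt{d-1}-\rho\sqrt d .
\end{align}
The minimum is a $1$-Lipschitz function of $\bm G$, so by Gaussian concentration it is positive with probability $1-o(1)$. In that case, the minimax theorem gives a vector $\bm y$ with $\|\bm y\|\le1$ and $\bm G\bm y\ge\bm b$ entrywise. Let $\bm y^*$ be the one of least norm, or $\bm0$ if there is none. Its distribution is rotation invariant. Hence $\E[(y_i^*)^4]\le3/d^2$ and $\E[\ip{\bm y^*}{\bm1}^2]\le1$.

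Fix a large integer $k$. Consider the vectors of norm at most $1$ whose entries are multiples of $1/(k\sqrt d)$ of modulus at most $k/\sqrt d$, and let $\calW$ be the set of their orthogonal projections onto $\bm1^\perp$. Then $|\calW|\le(2k^2+1)^d$, and all entries of vectors in $\calW$ have modulus at most $2k/\sqrt d$. Clipping $\bm y^*$ and rounding it towards zero shows that $\E[\operatorname{dist}(\bm y^*,\calW)^2]\le4/k^2+1/d$. Define
\begin{align}
\Psi(\bm G):=\min_{\bm y\in\calW}\sum_n\big(b_n-(\bm G\bm y)_n\big)_+ .
\end{align}
If $\bm G\bm y^*\ge\bm b$, then $\Psi(\bm G)\le\sqrt N\|\bm G\|\operatorname{dist}(\bm y^*,\calW)$, and in any case $\Psi(\bm G)\le CN$. Since $\E[\|\bm G\|^2]\le CL$, we get $\E[\Psi(\bm G)]\le CL/k+o(L)$.

Let $\bm X$ have the rows $s_n(\bm x_n-p\bm1)^\T/\sqrt q$. Its entries are independent and bounded, with mean $0$ and variance $1$. In $\Psi$, replace $(x)_+$ by $k^{-2}\ln(1+e^{k^2x})$, and replace $\min_{\bm y}\phi(\bm y)$ by $-k^{-2}\ln\sum_{\bm y}e^{-k^2\phi(\bm y)}$. This changes $\Psi$ by at most $(N\ln2+\ln|\calW|)/k^2\le CL/k$. The third derivative of the smoothed function with respect to any one matrix entry is $O_k(L^{-3/2})$, uniformly, because each differentiation produces an entry of $\bm y$ and bounded factors. Replace the $Nd$ entries of $\bm G$ by those of $\bm X$, one at a time. The first two moments agree, so by Taylor's formula the expectation changes by $O_k(\sqrt L)$ in total. Thus $\E[\Psi(\bm X)]\le CL/k+o(L)$.

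Changing one entry of $\bm X$ changes $\Psi(\bm X)$ by at most $Ck/\sqrt L$. By McDiarmid's inequality, typically $\Psi(\bm X)\le CL/k$. Let $\bm y\in\calW$ attain the minimum, and put
\begin{align}
\bm v:=\frac1\kappa\bm M^{-1}\Big(\frac{\bm y}{\sqrt q}+\frac b{pd}\bm1\Big).
\end{align}
Since $\bm y\perp\bm1$, we have $\|\bm v\|\le C_2\sqrt L$ with $C_2$ independent of $k$, and
\begin{align}
\kappa\big(1-\ip{\bm v}{\bm z_n}\big)=b_n-(\bm X\bm y)_n+s_nb\Big(1-\frac{k_n}{pd}\Big).
\end{align}
Typically $|1-k_n/(pd)|\le1/k$ for all $n$. Taking $k$ large proves (\ref{eq:approx}).

\emph{Step 3: the remaining vectors.}
Let $\delta_2>0$ be small. For each set $J$ of size $\lfloor\delta_2L\rfloor$, let $\bm v_J$ be the vector of least norm that satisfies (\ref{eq:approx}) with the sum restricted to $n\notin J$, or $\bm0$ if there is none. By Step~2, typically there is one for every $J$. Since $\bm v_J$ is a function of $(\bm z_n)_{n\notin J}$, Lemma~\ref{lem:conc} with $\sigma=\sqrt{\delta_2}L$ and the union bound show that typically $\|\bm v_J^\T\bm Z_J\|\le C\delta_2^{1/4}\sqrt L$ for all $J$.

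Let $\bm c$ be a nonnegative unit vector with $\|\bm c\|_1>\kappa_1\sqrt L$, and let $J$ index its $\lfloor\delta_2L\rfloor$ largest entries. The other entries are at most $(\delta_2L)^{-1/2}$. Therefore
\begin{align}
\ip{\bm v_J}{\bm Z\bm c}=\|\bm c\|_1-\sum_nc_n\big(1-\ip{\bm v_J}{\bm z_n}\big)
\ge\Big(\kappa_1-\frac\delta{\sqrt{\delta_2}}-\sqrt{\delta_2}-C\delta_2^{1/4}\Big)\sqrt L .
\end{align}
Choose first $\delta_2$ and then $\delta$ so small that the bracket is at least $\kappa_1/2$. Then $\|\bm Z\bm c\|\ge\kappa_1/(2C_2)$. Together with Step~1, this proves the lemma with $\gamma=\min\{1/4,\kappa_1/(2C_2)\}$. \hfill$\blacksquare$

\end{document}
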